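# Generalized invexity, separation and closed cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Craven characterized generalized invexity, for a locally Lipschitz function between Banach spaces, by a condition on stationary measures. In the same setting (an order cone with interior, and Clarke derivatives depending continuously on the multiplier), one separation argument shows that this condition means invexity up to an arbitrarily small error. The characterization follows whenever a certain cone is closed. As printed, without a closedness assumption, it is false, and a counterexample in two variables is given. No weaker local assumption will serve. A version with a closure inserted in the condition holds with no added assumption.

**Classification:** 90C26, 90C48.

**Key Words:** Invex, Lipschitz, Clarke subdifferential, separation, closed cone, Wolfe dual, Lagrangian dual.

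## 1. Introduction

Consider a locally Lipschitz function with values in a space ordered by a convex cone, such as the objective and constraints of an optimization problem taken together. Its *invexity* is defined through an unknown *scale function* $\eta$, so a test that does not mention $\eta$ is wanted. For a differentiable real function, the test is that stationary points are global minima (Craven and Glover, 1985; Ben-Israel and Mond, 1986). Finite families were treated by Craven (2002) and Martínez-Legaz (2009). Rinne, Nikulin and Mäkelä (2025, Theorem 4.10) treat finitely many Lipschitz functions on $\mathbf R^n$, under a closed-cone assumption. The main result of Craven (2005), Theorem 4 there, states a test for Lipschitz functions in Banach spaces, with measures as multipliers.

Craven's proof homogenizes the invex inequality, applies Glover's alternative theorem for sublinear maps, and identifies the resulting subdifferentials by Clarke's formula for a supremum. Martínez-Legaz relies on Gale's alternative theorem, and Rinne et al. on that of Craven and Glover. The proof of Theorem 1 below just separates a point from an open convex cone. It needs no alternative theorem, homogenization or subdifferential calculus.

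The statement, however, needs a correction. Glover's theorem contains a closure, which is lost in Craven's argument, and *the printed equivalence is false* (Section 4). Theorem 1 finds exactly what the printed condition means, and gives the equivalence when a certain cone is closed. Theorem 3 shows that this is the weakest possible local assumption. Theorem 2 restores the closure, and so characterizes invexity without any added assumption. Section 5 draws the consequences for duality. The separate results of Craven (2005) on Lagrangian necessary conditions are not discussed.

The device of separating a set of strict majorants is classical; see Fan, Glicksberg and Hoffman (1957). For linear systems, the part played by closedness, and the distinction between exact and approximate solvability, are also well known; see Craven and Koliha (1977), and Pouchol, Trélat and Zhang (2026).

## 2. Formulation

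Let $X$ and $Y$ be real Banach spaces. Let $S\ne Y$ be a closed convex cone in $Y$, with dual cone $S^+$, and let $e\in\operatorname{int}S$. The set
$$\mathbf A:=\{b\in S^+ : be=1\}$$
generates $S^+$, and is bounded and weak\* compact, since $\|b\|\le be/r$ on $S^+$ when $S$ contains the ball of radius $r$ about $e$. Give $C(\mathbf A)$ the supremum norm. Its positive linear functionals are identified with the finite nonnegative regular Borel measures on $\mathbf A$, whose set is denoted by $\mathbf M$.

For a locally Lipschitz real function $f$, the Clarke derivative and subdifferential are
$$f^\circ(p;\eta):=\limsup_{x\to p,\ t\downarrow0}\frac{f(x+t\eta)-f(x)}t,\qquad \partial f(p):=\{\xi\in X^*:(\forall\eta)\ \langle\xi,\eta\rangle\le f^\circ(p;\eta)\}.$$
The function $f^\circ(p;\cdot)$ is continuous and sublinear, and is the support function of the nonempty, convex, weak\* compact set $\partial f(p)$ (Clarke, 1983, Propositions 2.1.1 and 2.1.2).

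Fix a locally Lipschitz function $H:X\to Y$ and a point $p\in X$. Set
$$\Delta(x):=H(x)-H(p),\qquad M(\eta)(b):=(bH)^\circ(p;\eta)\quad(b\in\mathbf A).$$
As in Craven (2005, Section 5), *each $M(\eta)$ is taken to lie in $C(\mathbf A)$*. This is automatic if $H$ is continuously differentiable. It is also automatic if $\dim Y<\infty$, since $M(\eta)$ is Lipschitz in $b$ for the norm.

The function $H$ is *invex* at $p$ if
$$(\forall x)(\exists\eta)(\forall b\in\mathbf A)\quad b\Delta(x)\ge M(\eta)(b).\tag{Ix}$$
This says that $\Delta(X)\subset E$, where
$$E:=\{y\in Y:(\exists\eta)(\forall b\in\mathbf A)\ \ by\ge M(\eta)(b)\}.$$
The set $E$ is a convex cone containing $S$, and depends only on the values of $H$ near $p$.

For $\mu\in\mathbf M$, the set $\mathbf K(\mu)=\int\partial(bH)(p)\,\mu(db)$ is understood as the weak\* (Gelfand) integral, for which see Cascales, Kadets and Rodríguez (2011). Thus
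$$\mathbf K(\mu):=\Big\{\xi\in X^*:(\forall\eta)\ \ \langle\xi,\eta\rangle\le\int M(\eta)\,d\mu\Big\}.\tag{K}$$
The definition by selections is compared with this at the end of Section 3. Craven's Theorem 4 asserts that (Ix) is equivalent to the *stationarity condition*
$$(\forall x)(\forall\mu\in\mathbf M)\quad 0\in\mathbf K(\mu)\ \Rightarrow\ \int b\Delta(x)\,\mu(db)\ge0.\tag{St}$$
The measures must be nonnegative, for otherwise $H(x)=x^2$ would fail (St) at $0$.

## 3. Characterizing invex by separation

**Theorem 1** A point $y\in Y$ lies in $\operatorname{cl}E$ if and only if
$$(\forall\mu\in\mathbf M)\quad 0\in\mathbf K(\mu)\ \Rightarrow\ \int by\,\mu(db)\ge0.$$
Hence (St) holds if and only if $\Delta(X)\subset\operatorname{cl}E$. In particular, invexity at $p$ always implies (St), and the two are equivalent when $E$ is closed.

**Remark** Since $\mathbf A$ is bounded and $be=1$ on $\mathbf A$, a point $y$ lies in $\operatorname{cl}E$ exactly when $y+\varepsilon e\in E$ for every $\varepsilon>0$. So (St) means that $b\Delta(x)+\varepsilon\ge M(\eta)(b)$ $(b\in\mathbf A)$ has a solution $\eta$, for each $x$ and each $\varepsilon>0$.

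**Proof** Let $0\in\mathbf K(\mu)$. If $y\in E$ then, for some $\eta$,
$$\int by\,\mu(db)\ge\int M(\eta)\,d\mu\ge0.$$
The left side is continuous in $y$, so it is nonnegative on $\operatorname{cl}E$.

Conversely, let $y\notin\operatorname{cl}E$. Choose $\varepsilon>0$ with $y+\varepsilon e\notin E$. Then the function $g(b):=by+\varepsilon$ lies outside
$$U:=\{f\in C(\mathbf A):(\exists\eta)(\forall b\in\mathbf A)\ \ f(b)>M(\eta)(b)\}.$$
This nonempty set is open, because $\mathbf A$ is compact. It is closed under sums and positive multiples, because $M$ is sublinear. By the Hahn–Banach separation theorem, some nonzero continuous linear functional $\mu$ on $C(\mathbf A)$ satisfies
$$(\forall f\in\operatorname{cl}U)\quad\mu(g)\le0\le\mu(f).$$
Every nonnegative function, and every $M(\eta)$, lies in $\operatorname{cl}U$, since adding a positive constant puts it in $U$. The first fact gives $\mu\in\mathbf M$, and the second gives $0\in\mathbf K(\mu)$. But $\mu(g)\le0$ says that
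$$\int by\,\mu(db)\le-\varepsilon\mu(\mathbf A)<0.\qquad\square$$

When $E$ is not closed, an exact test is obtained by putting a closure into (St). Define
$$D(x):=\Big\{\Big(\xi,\int b\Delta(x)\,\mu(db)\Big):\mu\in\mathbf M,\ \xi\in\mathbf K(\mu)\Big\}\subset X^*\times\mathbf R.$$
From (K), this is a convex cone. Condition (St) says that $(0,-1)\notin D(x)$ for each $x$.

**Theorem 2** $H$ is invex at $p$ if and only if, for each $x$, the point $(0,-1)$ lies outside the weak\* closure of $D(x)$. In particular, invexity at $p$ is also equivalent to (St) when each $D(x)$ is weak\* closed.

**Remarks** This is an instance of the consistency criterion for infinite linear systems (Fan, 1968; compare the alternative theorem of Craven and Glover, 1985). The standard argument is given in full. Closedness of $D(x)$ corresponds to the assumption of Rinne et al. (2025). The proof is unchanged if only finitely supported measures are admitted in $D(x)$, and then continuity of $M(\eta)$ is not needed.

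**Proof** Let $\eta$ satisfy (Ix) for the given $x$. By (K), the weak\* closed half-space $\{(\xi,r):r\ge\langle\xi,\eta\rangle\}$ contains $D(x)$, and it omits $(0,-1)$.

Conversely, separate $(0,-1)$ strictly from the weak\* closure of the cone $D(x)$. This gives $z\in X$ and $t>0$ with $tr\ge\langle\xi,z\rangle$ for all $(\xi,r)\in D(x)$. Taking for $\mu$ the unit mass at $b$ gives $b\Delta(x)\ge\langle\xi,z/t\rangle$ for every $\xi\in\partial(bH)(p)$. So $\eta=z/t$ satisfies (Ix). $\square$

**Remark on the integral** For separable $X$, the set $\mathbf K(\mu)$ consists exactly of the weak\* integrals of weak\* measurable selections $\xi(b)\in\partial(bH)(p)$. This fact (Strassen, 1965) is not used in the proofs, but the argument is recalled to show that the two definitions agree.

Such integrals clearly satisfy (K). Conversely, let $\xi_0\in\mathbf K(\mu)$. On simple Borel functions $w:\mathbf A\to X$, the functional $N(w):=\int M(w(b))(b)\,\mu(db)$ is sublinear, and it dominates $\xi_0$ on the constants. Extend $\xi_0$ to a linear functional $L\le N$. For some constant $k$, $|L(1_B\eta)|\le k\|\eta\|\mu(B)$. So $B\mapsto L(1_B\eta)$ is a signed measure, with a density $f_\eta\le M(\eta)$ almost everywhere. Off one null set, $\eta\mapsto f_\eta(b)$ is rational-linear and dominated by $M(\cdot)(b)$ on a countable dense rational subspace of $X$. It therefore extends to some $\xi(b)\in\partial(bH)(p)$. Then $\int\langle\xi(b),\eta\rangle\,\mu(db)=\langle\xi_0,\eta\rangle$ on that subspace, and hence on $X$ by bounded convergence.

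## 4. The closed-cone assumption

**Example** Condition (St) may hold at every point, although $H$ is not invex. Take $X=Y=\mathbf R^2$ with the Euclidean norm, $S=\mathbf R^2_+$, $e=(1,1)$, and $H=(F,G)$, where
$$F(x):=\max\{0,\varphi(x)\},\qquad\varphi(x):=\|x\|+1-\exp(x_1),\qquad G(x):=x_2.$$

At $p\ne0$, the function $\varphi$ is smooth, and its gradient has first component $p_1/\|p\|-\exp(p_1)<0$. The set $\partial\varphi(0)$ is the closed unit disc with centre $(-1,0)$. Also $\partial F(p)\subset\operatorname{co}(\{0\}\cup\partial\varphi(p))$, by the rule for a maximum (Clarke, 1983, Proposition 2.3.12). Hence, at every $p$, each nonzero element of $\partial F(p)$ has negative first component. If $F(p)>0$, then $p\ne0$ and $F=\varphi$ near $p$, so $0\notin\partial F(p)$.

Since $G$ is linear,
$$\mathbf K(\mu)=\gamma\,\partial F(p)+(0,v),\qquad\text{where }(\gamma,v):=\int b\,\mu(db).$$
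So $0\in\mathbf K(\mu)$ forces $v=0$ and $\gamma F(p)=0$. The integral in (St) then equals $\gamma F(x)\ge0$. Thus (St) holds at every $p$.

Now take $p=0$ and $x=(1,-1)$. Since $\sqrt2+1<\exp(1)$, we have $\Delta(x)=(0,-1)$. Also
$$F^\circ(0;\eta)\ge\lim_{t\downarrow0}F(t\eta)/t=\|\eta\|-\eta_1.$$
So (Ix), at $b=(1,0)$ and $b=(0,1)$, requires
$$\|\eta\|\le\eta_1\quad\text{and}\quad\eta_2\le-1.$$
The first inequality forces $\eta_2=0$, contradicting the second. Hence $H$ is not invex at $0$.

Such a failure can be produced whenever $E$ is not closed.

**Theorem 3** Let $H$ satisfy (St) at $p$, and suppose that $E$ is not closed. Then some locally Lipschitz function $\widehat H$, equal to $H$ near $p$, satisfies (St) at $p$ and is not invex at $p$.

**Remark** Thus, for a function satisfying (St), any assumption on its values near $p$ which guarantees invexity at $p$ must imply that $E$ is closed.

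**Proof** Here $X\ne\{0\}$, since otherwise $E=S$. Choose $y\in(\operatorname{cl}E)\setminus E$, and set
$$\theta(x):=\min\{1,\max\{0,\|x-p\|-1\}\},\qquad \widehat H(x):=H(p)+(1-\theta(x))\Delta(x)+\theta(x)y.$$
Then $\widehat H=H$ near $p$, so both functions have the same $M$ and $E$. Each difference $\widehat H(x)-\widehat H(p)$ lies in the convex set $\operatorname{cl}E$, so $\widehat H$ satisfies (St), by Theorem 1. When $\|x-p\|\ge2$, this difference equals $y\notin E$. $\square$

The cone $E$ is closed, and so the characterization holds as printed, in each of the following cases.

- *$Y=\mathbf R$.* Then $E$ is a closed half-line or $\mathbf R$.
- *$S=\mathbf R^m_+$, and each $\partial H_j(p)$ is the convex hull of finitely many points $\xi_{jk}$.* This includes continuously differentiable $H$. Here $M(\eta)(b)\le\sum_jb_jH_j^\circ(p;\eta)$, with equality at the vertices of $\mathbf A$. So $y\in E$ exactly when the finite system $\langle\xi_{jk},\eta\rangle\le y_j$ is solvable. Since $\eta$ enters through finitely many functionals, $E$ is a projection of a finite-dimensional polyhedral cone.
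- *$0\in\mathbf K(\mu)$ only for $\mu=0$.* Theorem 1 gives $\operatorname{cl}E=Y$. By the remark following it, each $y=(y-e)+e$ lies in $E$.

## 5. Wolfe and Lagrangian duals

Consider the problem
$$\text{WMIN }F(x)\ \text{ subject to }-G(x)\in S,\tag{P}$$
where $F:X\to\mathbf R^r$ and $G:X\to Y$ are locally Lipschitz. Weak minimization refers to a closed convex cone $Q\ne\mathbf R^r$ with interior. Apply Section 2, including its continuity assumption, to $H:=(F,G)$ and the cone $Q\times S$, with a point $u$ in place of $p$.

Each $\mu\in\mathbf M$ has a weak\* integral $(\tau,v):=\int b\,\mu(db)\in Q^+\times S^+$. Call $(\tau,v)$ a *Wolfe multiplier* at $u$ if $\tau\ne0$ and it arises from some $\mu$ with $0\in\mathbf K(\mu)$.

**Theorem 4** Assume that some Wolfe multiplier exists at $u$. Then (St) holds at $u$ if and only if every Wolfe multiplier at $u$ satisfies
$$(\forall x)\quad\tau F(x)+vG(x)\ge\tau F(u)+vG(u).\tag{Lagr}$$
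If also $E$ is closed, or each $D(x)$ is weak\* closed, then this happens exactly when $(F,G)$ is invex at $u$.

**Proof** The integral in (St) is the left side of (Lagr) minus the right side. So it remains only to deduce (St) from (Lagr) for a measure $\mu$ with $0\in\mathbf K(\mu)$ and $\tau=0$. Let $\mu_0$, with $0\in\mathbf K(\mu_0)$, give a Wolfe multiplier. Then $\mu+t\mu_0$ gives one for each $t>0$. Apply (Lagr) to it, and let $t\downarrow0$. The last assertion follows from Theorems 1 and 2. $\square$

**Remarks** For real $F$ and $\tau=1$, (Lagr) says that the Wolfe dual objective $F(u)+vG(u)$ equals the Lagrangian dual objective $\inf_x[F(x)+vG(x)]$. Wolfe multipliers take their usual form in two cases.

(i) Let $Q=\mathbf R_+$ and $S=\mathbf R^m_+$. Comparing support functions gives $\mathbf K(\mu)\subset\tau\partial F(u)+\sum_jv_j\partial G_j(u)$, with equality for measures carried by the vertices of $\mathbf A$. Every $(\tau,v)\ge0$ arises from such a measure. So the Wolfe multipliers with $\tau=1$ are given by
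$$v\ge0,\qquad 0\in\partial F(u)+\sum_jv_j\partial G_j(u),$$
as in Theorem 5 of Craven (2005).

(ii) Let each $bH$ $(b\in\mathbf A)$ be regular at $u$, meaning that its one-sided directional derivatives exist and equal its Clarke derivatives. Bounded convergence of the difference quotients gives
$$\int M(\eta)\,d\mu=(\tau F+vG)'(u;\eta)=(\tau F)^\circ(u;\eta)+(vG)^\circ(u;\eta).$$
Hence $\mathbf K(\mu)=\partial(\tau F)(u)+\partial(vG)(u)$, the form used in Theorems 6 and 7 of Craven (2005). This identity can fail without regularity. For $G(x)=(|x|,-|x|)$, $u=0$, $\tau=0$ and $v=(1,1)$, the measure on the vertices gives $\mathbf K(\mu)=[-2,2]$, whereas $\partial(vG)(0)=\{0\}$.

The constraint qualification imposed in those three theorems is not needed in Theorem 4. Nor can it replace closedness. In the example of Section 4, $G'$ never vanishes and $(1,0)$ is a Wolfe multiplier at $0$. All Wolfe multipliers there satisfy (Lagr), yet invexity fails.
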